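# Optimal Synchronization Rates of Networks with Common and Coupling Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a network of identical, possibly time-dependent, nonlinear systems must synchronize under a state-dependent common noise and independent state-dependent noise on its connections. We first consider connected undirected graphs under the Lipschitz, antisymmetry and sector conditions of Aminzare and Srivastava. An eigenvalue of a signed Laplacian then gives a mean square rate, and we prove that this rate is optimal for the class whenever the systems have dimension at least two. For scalar systems it is optimal exactly when there is no coupling noise or the signed Laplacian has only one transverse eigenvalue. Otherwise a strictly larger rate, which we do not compute, holds for the whole class. We then consider strongly connected directed graphs with coupling noise, sector-bounded coupling, and a joint bound on the drift and the common noise. Here a matrix inequality gives a rate that is valid in every dimension, and optimal once the dimension is at least three times the number of systems.

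**Key words.** Stochastic synchronization, multiplicative noise, optimal rate, signed Laplacian, directed networks.

## 1 Introduction

In many networks, such as those that communicate over fading channels, the noise on a connection grows with the disagreement between the systems that it connects. Each connection then both removes and creates disagreement. The balance between these two effects decides whether the network synchronizes, and how fast.

For integrators with linear coupling, this balance was studied by Ni and Li [4] and by Li, Wu and Zhang [3]. Russo et al. [5, 6] gave sufficient conditions for nonlinear systems with linear coupling. Della Rossa and De Lellis [7] obtained local criteria by linearization, and Hou, Zong and He [8] recently designed adaptive protocols for linear stochastic agents on directed graphs. Aminzare and Srivastava [1] (see also [2]) allowed the drift, the coupling and both noises to be nonlinear. Their main theorem gives a mean square rate in terms of four constants and two Laplacian eigenvalues. It leaves open which rate these hypotheses actually guarantee.

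Our aim is to answer this question, and we obtain two kinds of results. First, we keep the hypotheses of [1] on a connected undirected graph. We replace the rate of [1], after correcting a factor of two in it, by a rate $c^*$ that is at least as large, and we determine exactly when $c^*$ is optimal. It is optimal on every such graph if the systems have dimension $n\ge2$. If $n=1$, it can be strictly improved, except in two explicit cases. Second, we allow directed graphs, drop antisymmetry, and weaken the conditions on the intrinsic dynamics. For strongly connected networks of $N$ systems with coupling noise and $n\ge3N$, we characterize the optimal rate by a matrix inequality. The networks that prove optimality for $n\ge2$ and for $n\ge3N$ have time-dependent drifts, as the model of [1] permits.

The paper proceeds as follows. Section 2 introduces the model and proves the main results, which concern undirected networks. Section 3 treats directed networks. Section 4 evaluates the resulting rate in three cases, and Section 5 concludes. The Appendix explains the factor of two.

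## 2 Stochastic synchronization in undirected noisy networks

We consider $N\ge2$ systems with states $\phi_i\in\mathbb R^n$, governed by the Itô equations

$$
d\phi_i=\mathcal F(\phi_i,t)\,dt+\sigma\mathcal K(\phi_i,t)\,dW+\sum_{j=1}^Nc_{ij}\big(\epsilon\mathcal H(\phi_j,\phi_i)\,dt+\delta\mathcal C(\phi_j,\phi_i)\,dW_{ij}\big).\tag{1}
$$

**Intrinsic dynamics.** All systems have the same drift $\mathcal F$ and the same $n\times n$ diffusion matrix $\mathcal K$. They receive one $n$-dimensional standard Wiener process $W$, with intensity $\sigma\ge0$.

**Coupling dynamics.** The weights satisfy $c_{ij}\ge0$ and $c_{ii}=0$. In this section $c_{ij}=c_{ji}$ and the graph is connected. We take $\epsilon>0$ and $\delta\ge0$. The matrix $\mathcal C$ is $n\times n$. The processes $W_{ij}$, one for each ordered pair, are $n$-dimensional standard Wiener processes, independent of each other and of $W$.

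We only consider coefficients for which (1) has unique global solutions, and initial states are deterministic. We write $|\cdot|$ for the Euclidean and Frobenius norms. The hypotheses of [1, Theorem 1], written for general $n$, are that for all $x,y$ and $t\ge0$:

- (i) $\langle x-y,\mathcal F(x,t)-\mathcal F(y,t)\rangle\le c_F|x-y|^2$;
- (ii) $\mathcal H(x,y)=-\mathcal H(y,x)$ and $\langle x-y,\mathcal H(x,y)\rangle\ge h|x-y|^2$;
- (iii) $|\mathcal C(x,y)|\le\gamma|x-y|$;
- (iv) $|\mathcal K(x,t)-\mathcal K(y,t)|\le c_K|x-y|$.

Here $c_F,h\in\mathbb R$ and $\gamma,c_K\ge0$.

Let $\mathbf 1$ be the vector of ones, $\mathbf 1_i$ the $i$-th coordinate vector, and $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. Matrices of size $N$ act on the node index. The synchronization error $e=\Pi\phi$ satisfies $|e|^2=\frac1N\sum_{i<j}|\phi_i-\phi_j|^2$.

**Definition 1** (***Optimal rate***). A number $c$ is a *guaranteed rate* for a class of networks if, for every network in the class and every initial state, there is $M<\infty$ such that
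$$\mathbb E|e(t)|^2\le M\,\mathrm e^{-ct}|e(0)|^2,\qquad t\ge0.$$
The supremum of the guaranteed rates is the *optimal rate*.

A class is always specified by the graph, the dimension, $\epsilon,\delta,\sigma$, and the constants in the hypotheses. Let $L_{[w]}$ be the Laplacian with weights $w_{ij}$, and let $\lambda_{k,[w]}$ be its eigenvalues in increasing order. Define

$$
\beta=2c_F+\sigma^2c_K^2,\qquad Q=\epsilon hL_{[c]}-\Big(1-\frac1N\Big)\delta^2\gamma^2L_{[c^2]},\qquad c^*=2\mu-\beta,\tag{2}
$$

where $\mu$ is the smallest eigenvalue of the signed Laplacian $Q$ on $\mathbf 1^\perp$.

Two earlier results are closest to ours. The argument of [1, Theorem 1] gives the rate

$$
c_0=2\epsilon h\lambda-2\Big(1-\frac1N\Big)\delta^2\gamma^2\lambda_{N,[c^2]}-\beta,\tag{3}
$$

where $\lambda=\lambda_{2,[c]}$ if $h>0$ and $\lambda=\lambda_{N,[c]}$ otherwise. (The factor 2 in the middle term is missing in [1]; see the Appendix.) The Rayleigh principle gives $c^*\ge c_0$. For linearly coupled integrators on unweighted graphs, the rate $c^*$ appears in [3, Theorem 3.1], and the corresponding stability threshold is shown to be exact in [3, Corollary 4.1]. The decay rate itself is only placed between two extreme eigenvalues [3, Theorem 4.1].

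Theorem 1 below combines the computations of [1] and [3]. Our main contribution is Theorems 2 and 3, which decide when it can be improved.

**Theorem 1** (***Stochastic synchronization: a guaranteed rate***). *Under (i)–(iv), for every $n\ge1$,*
$$\mathbb E|e(t)|^2\le \mathrm e^{-c^*t}|e(0)|^2,\qquad \limsup_{t\to\infty}\frac1t\log|e(t)|\le-\frac{c^*}2\quad a.s.$$

*Proof.* Let $\mathcal L$ be the generator of (1), and put
$$b_i=\epsilon\sum_jc_{ij}\mathcal H(\phi_j,\phi_i),\qquad q_i=\delta^2\gamma^2\sum_jc_{ij}^2|\phi_j-\phi_i|^2.$$
The coupling noises of different systems are independent. Hence Itô's formula and (i), (iii), (iv) give, for $i\ne j$,

$$
\mathcal L|\phi_i-\phi_j|^2\le\beta|\phi_i-\phi_j|^2+2\langle\phi_i-\phi_j,b_i-b_j\rangle+q_i+q_j.\tag{4}
$$

By (ii),
$$\sum_i\langle e_i,b_i\rangle=-\epsilon\sum_{i<j}c_{ij}\langle\phi_j-\phi_i,\mathcal H(\phi_j,\phi_i)\rangle\le-\epsilon h\langle e,L_{[c]}e\rangle.$$
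Also $\sum_iq_i=2\delta^2\gamma^2\langle e,L_{[c^2]}e\rangle$. Summing (4) over $i<j$ and dividing by $N$ gives

$$
\mathcal L|e|^2\le\beta|e|^2-2\langle e,Qe\rangle\le-c^*|e|^2.\tag{5}
$$

Thus $\mathrm e^{c^*t}|e(t)|^2$ is a nonnegative local supermartingale, and hence a supermartingale. Its mean does not increase, and it converges almost surely to a finite limit. ∎

**Remark 1.** The first inequality in (5) is an equality for the scalar linear network

$$
\mathcal F=c_Fx,\qquad \mathcal K=c_Kx,\qquad \mathcal H=h(x-y),\qquad \mathcal C=\gamma(x-y).\tag{6}
$$

Starting it at an eigenvector for $\mu$ and differentiating at $t=0$ shows that $c^*$ is the best rate with $M=1$. This does not determine the long-time rate, because the noise moves the error away from that eigenvector.

The next theorem shows that in two dimensions a nonlinear coupling can move the error back at no cost.

**Theorem 2** (***Stochastic synchronization: optimality for $n\ge2$***). *Let $n\ge2$ and $c>c^*$. There are a network satisfying (i)–(iv) and an initial state such that*
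$$\limsup_{t\to\infty}\frac1t\log\mathbb E|e(t)|^2>-c.$$
*Its coefficients are globally Lipschitz in the state, $\mathcal F$ and $\mathcal K$ are linear in the state, and $\mathcal F$ is periodic in time. Therefore $c^*$ is the optimal rate under (i)–(iv).*

The proof relies on a steering lemma. Fast norm-preserving terms are known to stabilize linear systems [11]. We use such terms for the opposite purpose, under the constraint that every edge uses the same coupling function.

Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb S$ be the unit sphere of $\{x\in\mathbb C^N:\sum_ix_i=0\}$, with the real inner product $\langle x,y\rangle=\operatorname{Re}\sum_i\bar x_iy_i$. For an edge $a=\{i,j\}$ with $i<j$, put $d_a=\mathbf 1_i-\mathbf 1_j$, $x_a=x_i-x_j$ and $c_a=c_{ij}$. For smooth real periodic functions $\omega$ and $\tau$, where $\tau$ has period $\pi$, define

$$
A(x,s)=\mathrm i\,\omega(s)x-\mathrm i\,\epsilon\sum_ac_a\,\tau(\arg x_a)\,x_ad_a .\tag{7}
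$$

A term with $x_a=0$ is read as zero. This field is globally Lipschitz in $x$. It is orthogonal to $x$, so its flow preserves $\mathbb S$.

**Lemma 1** (***Steering the error***). *Let $O\subset\mathbb S$ be nonempty, open, and invariant under multiplication by unit complex numbers. There are $\tau$, a $T$-periodic $\omega$, and a closed ball $B\subset\mathbb S$ of positive radius with the following property. Every solution of $\dot x=A(x,s)$ with $x(0)\in B$ stays in $O$ on $[0,T]$, and $x(T)$ lies in the interior of $B$.*

*Proof.* We build a local contraction and then realize it by (7).

**Step 1. Elementary maps.** Choose $v\in O$ such that all $v_a$ are nonzero and the angles $\theta_a=\arg v_a$ are distinct modulo $\pi/2$. Such points are dense, since any two of the vectors $d_a$ are linearly independent. For small $\kappa>0$, let
$$R_a=\exp(\mathrm i\kappa d_ad_a^\top)=I+\tfrac12(\mathrm e^{2\mathrm i\kappa}-1)d_ad_a^\top .$$
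The unitary maps $R_a^{\pm1}$ are the time-one maps of $\dot x=\pm\mathrm i\kappa x_ad_a$.

For $p\in\mathbb S$ near $v$, let $\Psi_p$ be the time-one map, defined near $p$, of
$$\dot x=-\mathrm i\sum_a\arg(x_a/p_a)\,x_ad_a .$$
This flow preserves $\mathbb S$ and fixes $p$. With $X_a=\mathrm ip_ad_a$, its linearization at $p$ is
$$\dot y=-\sum_a|p_a|^{-2}\langle X_a,y\rangle X_a,\qquad \langle X_a,y\rangle=\operatorname{Im}(\bar p_ay_a).$$
The operator on the right is self-adjoint and negative semidefinite. Hence $D\Psi_p(p)$ fixes $y$ if all ratios $y_a/p_a$ are real, and it strictly shortens every other $y$.

**Step 2. A local contraction.** Let $\Phi$ be the composition of $\Psi_v$ and the maps $R_a^{-1}\circ\Psi_{R_av}\circ R_a$, one for each edge. Every factor fixes $v$.

Suppose that $y$ is tangent to $\mathbb S$ at $v$ and $|D\Phi(v)y|=|y|$. By Step 1, the derivative of every factor fixes $y$. The factor $\Psi_v$ gives $y_a=t_av_a$ with real numbers $t_a$. Let $a,a'$ be distinct edges with a common node, and put $\zeta=\frac12(\mathrm e^{2\mathrm i\kappa}-1)d_{a'}^\top d_a$. The factor belonging to $a$ shows that
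$$\frac{(R_ay)_{a'}}{(R_av)_{a'}}=\frac{t_{a'}v_{a'}+\zeta t_av_a}{v_{a'}+\zeta v_a}$$
is real. Equivalently, $(t_a-t_{a'})\operatorname{Im}(\zeta v_a\bar v_{a'})=0$. By the choice of $v$,
$$\operatorname{Im}(\zeta v_a\bar v_{a'})=\pm\kappa\operatorname{Re}(v_a\bar v_{a'})+O(\kappa^2)\neq0$$
for small $\kappa$. So $t_a=t_{a'}$.

Since the graph is connected, $y$ is a real multiple of $v$, and therefore $y=0$. Thus $D\Phi(v)$ has norm less than one on the tangent space. It follows that $\Phi$ maps every sufficiently small closed ball about $v$ into its interior.

**Step 3. Realization by one coupling function.** The map $\Phi$ consists of $m$ consecutive stages of unit duration, where $m$ is one plus three times the number of edges. Stage $k$ has the form
$$\dot x=-\mathrm i\epsilon\sum_ac_a\,\tau_{a,k}(\arg x_a)\,x_ad_a,$$
where $\tau_{a,k}$ is an affine function of the angle near $\theta_a$.

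Choose $\alpha_1=0,\alpha_2,\dots,\alpha_m$ so that all numbers $\theta_a+\alpha_k$ are distinct modulo $\pi$. Surround them by disjoint closed arcs of half-length $\rho>0$. Let $\tau$ be a smooth $\pi$-periodic function that equals $\tau_{a,k}(\cdot-\alpha_k)$ on the arc about $\theta_a+\alpha_k$.

Take $\kappa$ small, and then take a small ball $B$ about $v$. The trajectories from $B$ through the $m$ stages then stay in $O$ and satisfy $|\arg(x_a/v_a)|<\rho$. Consequently, if $x(s)$ is such a trajectory during stage $k$, then $\mathrm e^{\mathrm i\alpha_k}x(s)$ solves $\dot x=A$ with $\omega=0$.

Let $\omega$ vanish on $m$ intervals of unit length. After the $k$-th, insert an interval of length $\eta$ on which $\omega$ is a smooth bump with integral $\alpha_{k+1}-\alpha_k$, where $\alpha_{m+1}=0$. Extend $\omega$ with period $T=m(1+\eta)$.

The second term of (7) is bounded on $\mathbb S$. Hence, on each inserted interval, the flow differs from the rigid rotation by $\int\omega$ by $O(\eta)$. By continuous dependence, as $\eta\to0$ the time-$T$ map converges to $\Phi$ uniformly on $B$. The trajectories uniformly approach the set of all rotations of the stage trajectories, which is a compact subset of $O$. A small $\eta$ therefore has the required properties. ∎

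***Proof of Theorem 2.*** We argue in three steps.

**Step 1. The network.** Choose $r$ with $2\mu<r<c+\beta$, and apply Lemma 1 to $O=\{x\in\mathbb S:2\langle x,Qx\rangle<r\}$. For $n=2$ and a large gain $g$, put
$$\mathcal F(x,t)=\big(c_F+\mathrm ig\,\omega(gt)\big)x,\qquad \mathcal H(x,y)=\big(h+\mathrm ig\,\tau(\arg(x-y))\big)(x-y).$$
Let $\mathcal K(x,t)$ have first column $c_Kx$, let $\mathcal C(x,y)$ have $(1,1)$ entry $\gamma|x-y|$, and let all their other entries vanish. Conditions (i)–(iv) hold with equality. For $n>2$, let the imaginary terms act on the first two coordinates only. Their plane is invariant, so it suffices to treat $n=2$.

Let $\tilde\phi$ solve the same network with $c_F=c_K=0$. All coefficients are positively homogeneous of degree one. Hence $\phi=Z\tilde\phi$, where
$$Z(t)=\exp\big((c_F-\tfrac12\sigma^2c_K^2)t+\sigma c_KW^1(t)\big)$$
and $W^1$ is the first component of $W$. The process $Z$ is independent of $\tilde\phi$, and $\mathbb EZ(t)^2=\mathrm e^{\beta t}$.

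**Step 2. One period.** The process $Y(s)=\Pi\tilde\phi(s/g)$ solves a closed equation
$$dY=A(Y,s)\,ds-g^{-1}\epsilon hL_{[c]}Y\,ds+g^{-1/2}\Gamma(Y)\,d\widetilde W .$$
Here $\widetilde W$ is a standard Wiener process, and $\Gamma$ is Lipschitz, positively homogeneous and independent of $g$. Let $Y(0)\in B$, and let $x$ solve $\dot x=A(x,s)$ from the same point. The Burkholder–Davis–Gundy and Gronwall inequalities give

$$
\mathbb E\sup_{s\le T}|Y(s)-x(s)|^6=O(g^{-3}).\tag{8}
$$

This estimate and those below are uniform in $Y(0)\in B$.

The first inequality in (5) is an equality for $\tilde\phi$, with $\beta=0$. Since $x(s)\in O$, (8) gives
$$\mathbb E|Y(T)|^2=1-\frac2g\int_0^T\mathbb E\langle Y,QY\rangle\,ds\ge1-\frac{rT}g-O(g^{-3/2}).$$

Let $\widehat B$ be the set of positive multiples of points of $B$. The points $x(T)$ form a compact subset of the interior of $\widehat B$. By (8), $\mathbb P\{Y(T)\notin\widehat B\}=O(g^{-3})$. Since $\mathbb E|Y(T)|^4$ is bounded, the Cauchy–Schwarz inequality shows that this event contributes $O(g^{-3/2})$ to $\mathbb E|Y(T)|^2$. Therefore, for a constant $C$ independent of $g$,

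$$
\mathbb E\big[|Y(T)|^2;\,Y(T)\in\widehat B\big]\ge m_g:=1-\frac{rT}g-Cg^{-3/2}.\tag{9}
$$

**Step 3. Iteration.** Take $g$ so large that $m_g>0$. By homogeneity, periodicity and the Markov property, (9) implies $\mathbb E[|Y(kT)|^2;Y(kT)\in\widehat B]\ge m_g^k$ for all $k$. Hence
$$\limsup_{t\to\infty}\frac1t\log\mathbb E|e(t)|^2\ge\beta+\frac gT\log m_g .$$
As $g\to\infty$, the right side tends to $\beta-r>-c$. ∎

The construction uses rotations, which scalar systems do not have. The next theorem shows that the optimal rate is then different.

**Theorem 3** (***Stochastic synchronization: scalar systems***). *Let $n=1$ and assume (i)–(iv). If $\delta\gamma=0$ or $Q=\mu\Pi$, then $c^*$ is the optimal rate. In every other case there are $\eta>0$ and $M<\infty$, depending only on the class, such that every network in the class satisfies*
$$\mathbb E|e(t)|^2\le M\,\mathrm e^{-(c^*+\eta)t}|e(0)|^2,\qquad t\ge0 .$$

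We first compare an arbitrary network with the linear network (6), whose generator we denote by $\mathcal L_0$.

**Lemma 2** (***Comparison with the linear network***). *Let $V(\xi)$ depend only on $\Pi\xi$ and be $C^2$ on the set $\{\Pi\xi\ne0\}$. Suppose that on this set, for all $i\neq j$,*

$$
(\xi_i-\xi_j)(\partial_iV-\partial_jV)\ge0,\qquad\partial_i\partial_jV\le0.\tag{10}
$$

*Then $\mathcal LV\le\mathcal L_0V$ on this set, for every scalar network satisfying (i)–(iv).*

*Proof.* Put
$$f_i=\mathcal F(\xi_i,t)-c_F\xi_i,\qquad u_{ij}=\mathcal H(\xi_j,\xi_i)-h(\xi_j-\xi_i),\qquad k_i=\mathcal K(\xi_i,t),$$
and $\tilde q_i=\delta^2\sum_jc_{ij}^2\mathcal C(\xi_j,\xi_i)^2$. The entries of $\nabla V$ sum to zero, and so does each row of the Hessian. In particular $\partial_i^2V\ge0$, and

$$
\begin{aligned}
\mathcal LV-\mathcal L_0V={}&\sum_{i<j}(\partial_iV-\partial_jV)\Big(\frac{f_i-f_j}N+\epsilon c_{ij}u_{ij}\Big)\\
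&+\frac{\sigma^2}2\sum_{i<j}\partial_i\partial_jV\,\big(c_K^2(\xi_i-\xi_j)^2-(k_i-k_j)^2\big)-\frac12\sum_i\partial_i^2V\,(q_i-\tilde q_i).
\end{aligned}
$$

By (i) and (ii), each of $f_i-f_j$ and $u_{ij}$ is zero or has the sign of $\xi_j-\xi_i$. Together with (iii), (iv) and (10), this makes every summand nonpositive with the sign shown. ∎

***Proof of Theorem 3.*** If $\delta\gamma=0$ or $Q=\mu\Pi$, start (6) at an eigenvector for $\mu$. The error remains in the eigenspace, so $\mathbb E|e(t)|^2=\mathrm e^{-c^*t}|e(0)|^2$.

Assume now that $\delta\gamma>0$ and that the eigenspace $E_\mu$ is a proper subspace of $\mathbf 1^\perp$. We perturb $|e|^2$ so as to use the noise that pushes the error out of $E_\mu$. Write $\Lambda=\mathcal L_0+c^*$.

**Step 1. Correctors.** Let $S_k$ be the compact set of unit vectors in $E_\mu$ with at most $k$ distinct entries. Then $S_1$ is empty and $S_N$ is the unit sphere of $E_\mu$. Define
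$$P_k(\xi)=\sum_{|I|=k+1}\ \prod_{\substack{i,j\in I\\ i<j}}(\xi_i-\xi_j)^2\quad(2\le k<N),\qquad P_N(\xi)=\operatorname{dist}(\Pi\xi,E_\mu)^2\prod_{i<j}(\xi_i-\xi_j)^2,$$
where $I$ runs over sets of nodes. Put $\chi_k=-P_k/|\Pi\xi|^{\deg P_k-2}$.

Each $\chi_k$ depends only on $\Pi\xi$, is homogeneous of degree two, and is smooth where $\Pi\xi\neq0$. So its Hessian is bounded and its gradient is Lipschitz. Moreover $\partial_i\chi_k=\partial_j\chi_k$ on the hyperplane $\{\xi_i=\xi_j\}$. For $k<N$ this follows from symmetry, and for $k=N$ the whole gradient vanishes there. Hence, for a constant $C$,

$$
|\partial_i\chi_k-\partial_j\chi_k|\le C|\xi_i-\xi_j|,\qquad|\partial_i\partial_j\chi_k|\le C.\tag{11}
$$

**Step 2. The sign of $\Lambda\chi_k$.** On $S_k$, the function $\chi_k$ takes its maximum value $0$. Its gradient vanishes there, and $\xi^\top\nabla^2\chi_k\,\xi=2\chi_k=0$ by homogeneity. Only the coupling noise contributes, so
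$$\Lambda\chi_k=-\tfrac12\sum_iq_i\,\partial_i^2P_k\le0\quad\text{on }S_k .$$
We claim that the inequality is strict at every $\xi\in S_k\setminus S_{k-1}$.

If $k=N$, all entries of $\xi$ are distinct, so every $q_i$ is positive. Some $\Pi\mathbf 1_i$ lies outside $E_\mu$, and $\partial_i^2P_N>0$ for this $i$.

If $k<N$, group the nodes into $k\ge2$ blocks of equal entries. Some block has at least two nodes. By connectedness, it contains a node $i$ with a neighbor in another block, so $q_i>0$. Let $I$ consist of $i$, a second node of its block, and one node from each other block. Exactly one factor of the corresponding product vanishes at $\xi$, and this factor involves $\xi_i$. So $\partial_i^2$ of that product is positive. The other products have a minimum at $\xi$, and hence $\partial_i^2P_k>0$. This proves the claim.

**Step 3. A Lyapunov function.** We use the following observation. Let $f,f'$ be continuous on a compact set, with $f'\le0$ everywhere and $f'<0$ wherever $f\ge0$. Then $f+Rf'<0$ everywhere for all large $R$.

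By Step 2, $\Lambda\chi_2<0$ on $S_2$. Applying the observation successively on $S_3,\dots,S_N$, we obtain a positive linear combination $\chi$ of the $\chi_k$ with $\Lambda\chi<0$ on $S_N$.

On the unit sphere of $\mathbf 1^\perp$, the function $\Lambda|\Pi\xi|^2=-2\langle\xi,(Q-\mu I)\xi\rangle$ is nonpositive and vanishes only on $S_N$. Let $V=|\Pi\xi|^2+\theta\chi$. By the observation, $\Lambda V<0$ on this sphere for all small $\theta>0$. For small $\theta$, $V$ is also positive on the sphere, and it satisfies (10) by (11).

Compactness, homogeneity and Lemma 2 now give $\mathcal LV\le-(c^*+\eta)V$ on $\{\Pi\xi\neq0\}$, for some $\eta>0$. Both $V$ and $\eta$ depend only on the class. Once $e$ reaches zero it stays there, because $\mathrm e^{c^*t}|e|^2$ is a nonnegative supermartingale. Itô's formula up to that time, localization and Fatou's lemma yield
$$\mathbb EV(\phi(t))\le \mathrm e^{-(c^*+\eta)t}V(\phi(0)).$$
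The theorem follows, since $V$ is bounded above and below by positive multiples of $|e|^2$. ∎

**Example 1.** On an unweighted graph, $Q=\alpha L_{[c]}$ with $\alpha=\epsilon h-(1-\frac1N)\delta^2\gamma^2$. If $\alpha>0$, then $c^*=2\alpha\lambda_{2,[c]}-\beta$, and
$$c^*-c_0=2\Big(1-\frac1N\Big)\delta^2\gamma^2\big(\lambda_{N,[c]}-\lambda_{2,[c]}\big).$$
On a path with $\beta=0$, the condition $c_0>0$ restricts $\delta^2\gamma^2$ to order $\epsilon hN^{-2}$, whereas $c^*>0$ whenever $\delta^2\gamma^2\le\epsilon h$. By Theorem 2, $c^*$ cannot be improved for $n\ge2$. By Theorem 3, it can be improved for $n=1$ if $\delta\gamma>0$ and the graph is not complete.

## 3 Stochastic synchronization in directed noisy networks

We now allow $c_{ij}\ne c_{ji}$, and we write $\mathcal E=\{(i,j):c_{ij}>0\}$. We keep (iii) and replace the other hypotheses by the following two.

- (a) For a constant $\beta$,
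$$2\langle x-y,\mathcal F(x,t)-\mathcal F(y,t)\rangle+\sigma^2|\mathcal K(x,t)-\mathcal K(y,t)|^2\le\beta|x-y|^2 .$$
- (b) For a constant $\ell\in[0,\infty]$, the function $U(x,y)=\mathcal H(x,y)-h(x-y)$ satisfies
$$\langle x-y,U(x,y)\rangle\ge|U(x,y)|^2/\ell .$$

Conditions (i) and (iv) imply (a). Condition (b) places the coupling in the sector $[h,h+\ell]$. For $\ell=0$ it means $U=0$, and for $\ell=\infty$ it is the inequality in (ii). We treat together the class in which $\mathcal H$ is required to be antisymmetric and the class in which it is not.

Let $\mathcal U$ be the space of real arrays $(u_{ij})_{(i,j)\in\mathcal E}$. For the antisymmetric class, we require $u_{ij}=-u_{ji}$ whenever both are defined. Define the following linear and quadratic forms in $(\xi,u)\in\mathbb R^N\times\mathcal U$:

$$
\begin{gathered}
b_i=\epsilon\sum_jc_{ij}\big(h(\xi_j-\xi_i)+u_{ij}\big),\qquad D_{ij}=(\xi_i-\xi_j)^2,\qquad q_i=\delta^2\gamma^2\sum_jc_{ij}^2D_{ij},\\
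G_{ij}=2(\xi_i-\xi_j)(b_i-b_j)+q_i+q_j,\qquad J_{ij}=u_{ij}(\xi_j-\xi_i)-u_{ij}^2/\ell .
\end{gathered}
$$

If $\ell=0$, we set $\mathcal U=\{0\}$ and omit the $J_{ij}$ and their multipliers. For vector arguments, products are read as inner products.

**Definition 2** (***Certified number***). A number $r$ is *certified* if there are weights $w_{ij}=w_{ji}\ge0$ that form a connected graph, and multipliers $m_{ij}\ge0$, such that

$$
\sum_{i<j}w_{ij}(G_{ij}+rD_{ij})+\sum_{(i,j)\in\mathcal E}m_{ij}J_{ij}\le0\quad\text{on }\mathbb R^N\times\mathcal U.\tag{12}
$$

Let $r^*$ be the supremum of the certified numbers, with $r^*=-\infty$ if there are none.

For fixed $r$, (12) is a linear matrix inequality in $(w,m)$ whose size does not depend on $n$. Weighted sums of squared distances were used as Lyapunov functions for deterministic networks by Wu and Chua [9] and Wu [10]. Combining convex duality with an extension theorem is an idea from performance estimation [12, 13]. The additional task here is to produce a stochastic trajectory that remains a worst case for all time, despite the independent noises.

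**Theorem 4** (***Stochastic synchronization: directed networks***). *Assume (a), (b) and (iii).*

1. *If $r$ is certified with weights $w$, then for every $n\ge1$,*
$$\mathbb E|e(t)|^2\le\frac{\lambda_{N,[w]}}{\lambda_{2,[w]}}\,\mathrm e^{-(r-\beta)t}|e(0)|^2,\qquad\limsup_{t\to\infty}\frac1t\log|e(t)|\le-\frac{r-\beta}2\quad a.s.$$
2. *Let the graph be strongly connected, $\delta\gamma>0$ and $n\ge3N$. For every real $c>r^*-\beta$, there are a network in the class, an initial state and a constant $\kappa>0$ such that, almost surely,*
$$|e(t)|^2\ge\kappa\,\mathrm e^{-ct}\quad\text{for all }t\ge0 .$$
*This network has $\mathcal K=0$, and its coefficients are globally Lipschitz in the state. In particular, $r^*-\beta$ is the optimal rate.*

The second part starts from a finite configuration, which the next lemma provides.

**Lemma 3** (***Duality***). *Let the graph be strongly connected and $\delta\gamma>0$.*

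1. *If $(w,m)$ is nonnegative, nonzero and satisfies (12), then the weights $w$ form a connected graph.*
2. *We have $r^*<\infty$, and $r^*$ is certified if it is finite.*
3. *If $r>r^*$, there are distinct points $x_1,\dots,x_N\in\mathbb R^{N-1}$ and vectors $u_{ij}\in\mathbb R^{N-1}$, whose coordinate arrays lie in $\mathcal U$, at which all $G_{ij}+rD_{ij}$ $(i\ne j)$ and all $J_{ij}$ are positive.*

*Proof.* 1. Take $\xi$ with distinct entries and $u_{ij}=\theta(\xi_j-\xi_i)$ with $0<\theta<\ell$. Then all $J_{ij}$ are positive, so (12) excludes $w=0$.

Let $I$ be a component of the graph of $w$ with at least two nodes. Insert the indicator of $I$ for $\xi$, and $u=0$. Then (12) becomes $\sum_{i<j}w_{ij}(q_i+q_j)\le0$, so $q_i=0$ for all $i\in I$. Hence $c_{ik}=0$ for $i\in I$ and $k\notin I$. By strong connectedness, $I$ contains every node.

2. Inserting a fixed $\xi$ with distinct entries, and $u=0$, bounds every certified number by $\max_{i<j}(-G_{ij}/D_{ij})$. If certified numbers converge to $r^*$, normalize the entries of each $(w,m)$ to have sum one. A subsequential limit satisfies (12) at $r^*$, and part 1 applies.

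3. Consider the vectors of values $(G_{ij}+rD_{ij},J_{ij})$ attained at vector arguments of any finite dimension. They form a convex cone, because concatenating coordinates adds the values. If this cone missed the open positive orthant, a separating hyperplane would give a nonzero $(w,m)\ge0$ satisfying (12). By part 1, $r$ would then be certified, a contradiction.

So some configuration makes all values positive. Translate it so that $x_N=0$, and project the $u_{ij}$ onto the span of the $x_i$. This preserves $G_{ij}$ and $D_{ij}$ and does not decrease $J_{ij}$. The span has dimension at most $N-1$. A small perturbation in $\mathbb R^{N-1}$ makes the $x_i$ distinct. ∎

***Proof of Theorem 4.*** For part 1, let $V=\sum_{i<j}w_{ij}|\phi_i-\phi_j|^2$. Inequality (4) uses only (a) and (iii). Apply (12) to each coordinate of $\xi_i=\phi_i$ and $u_{ij}=U(\phi_j,\phi_i)$, and sum over the coordinates. Since $J_{ij}\ge0$ by (b), we get $\mathcal LV\le(\beta-r)V$. Also $\lambda_{2,[w]}|e|^2\le V\le\lambda_{N,[w]}|e|^2$. The supermartingale argument of Theorem 1 proves part 1.

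For part 2, put $r=c+\beta$ and choose $r_1\in(r^*,r)$. Take $x_i,u_{ij}$ from Lemma 3 for $r_1$, with the corresponding $b_i$ and $q_i>0$. We treat $n=3N$; further coordinates are set to zero in Steps 1 and 2.

The idea is to let the noise move each system around a small circle in a plane of its own. The strong contraction that confines these motions leaves room in (a) for a drift that holds the points $x_i$ apart.

**Step 1. Coefficients on small sets.** Write $y=(y^0,x,z)\in\mathbb R\times\mathbb R^{N-1}\times\mathbb C^N$. For $g>|r_1|$ and $0<\eta<\frac12$, put $\rho_k^2=q_k/(2g)$ and
$$\Sigma_i=\Big\{(1,x_i,z):\ \big||z^k|^2/\rho_k^2-1_{\{k=i\}}\big|\le\eta^2\ \text{ for all }k\Big\}.$$
These compact sets are disjoint. For $y=(1,x_i,z)\in\Sigma_i$, prescribe
$$F_0(y)=(0,-b_i,-gz).$$
For $(i,j)\in\mathcal E$ and $y'\in\Sigma_j$, prescribe $U(y',y)=(0,u_{ij},0)$. Let the only nonzero column of $\mathcal C(y',y)$ be the first, equal to
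$$\gamma|x_j-x_i|\,\big(0,\,0,\,\mathrm i\,z^i|z^i|^{-1}\mathbf 1_i\big).$$
For the antisymmetric class, also prescribe $U(y,y')=-U(y',y)$, which is consistent by the definition of $\mathcal U$. These functions are Lipschitz on their domains and satisfy (b) and (iii) there.

We claim that, for small $\eta$ and all large $g$,

$$
2\langle y-y',F_0(y)-F_0(y')\rangle\le r_1|y-y'|^2\quad\text{for }y,y'\in\textstyle\bigcup_i\Sigma_i.\tag{13}
$$

For $y\in\Sigma_i$ and $y'\in\Sigma_j$, the right side minus the left side equals
$$r_1|x_i-x_j|^2+2\langle x_i-x_j,b_i-b_j\rangle+(2g+r_1)|z-z'|^2 .$$
This is nonnegative if $i=j$. If $i\ne j$, the coordinates $i$ and $j$ give
$$|z-z'|^2\ge\big(\sqrt{1-\eta^2}-\eta\big)^2(\rho_i^2+\rho_j^2)\ge(1-2\eta)\frac{q_i+q_j}{2g}.$$
The resulting lower bound tends to $G_{ij}+r_1D_{ij}>0$ as $\eta\to0$ and $g\to\infty$. This proves (13).

**Step 2. A trajectory that stays in these sets.** Consider (1) with drift $F_0$ and $\mathcal K=0$. As long as $y_i\in\Sigma_i$ for every $i$, the components $y_i^0$ and $x_i$ have zero drift and zero noise. The remaining components obey

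$$
dz_i=\Big(-gz_i+\epsilon h\sum_jc_{ij}(z_j-z_i)\Big)dt+\mathrm i\sqrt{q_i}\,\frac{z_i^i}{|z_i^i|}\mathbf 1_i\,dB_i,\tag{14}
$$

where $B_i=q_i^{-1/2}\delta\gamma\sum_jc_{ij}|x_j-x_i|W_{ij}^1$ is a real standard Wiener process.

Solve (14) from $z_i(0)=\rho_i\mathbf 1_i$, up to the first time at which one of the inequalities defining the $\Sigma_i$ becomes an equality. The noise is orthogonal to $z_i^i$. Hence $X_{ik}=|z_i^k|^2/\rho_k^2$ has no martingale part, and Itô's formula gives
$$\dot X_{ik}=2g\big(1_{\{k=i\}}-X_{ik}\big)+\frac{2\epsilon h}{\rho_k^2}\sum_jc_{ij}\operatorname{Re}\big(\bar z_i^k(z_j^k-z_i^k)\big).$$
All $X_{jk}$ are at most 2. So the last term is bounded in modulus by $8C_0$, where $C_0=\epsilon|h|\max_i\sum_jc_{ij}$. Therefore $|X_{ik}-1_{\{k=i\}}|\le4C_0/g$.

Fix $\eta$ and $g$ such that (13) holds and $4C_0/g<\eta^2$. The stopping time is then infinite, and $y_i(t)=(1,x_i,z_i(t))\in\Sigma_i$ for all $t$, almost surely.

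**Step 3. Extension of the coefficients.** Kirszbraun's theorem [14] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.

Let $C_1$ be a Lipschitz constant of $F_0$, and choose a small $\theta>0$ with $\theta C_1^2\le r-r_1$. By (13), the map $R=\mathrm{id}+\theta F_0$ has Lipschitz constant at most $\sqrt{1+\theta r}$. Extend $R$, and define $F_0=(R-\mathrm{id})/\theta$ everywhere. Expanding $|R(y)-R(y')|^2$ shows that (13) holds on $\mathbb R^n$ with $r$ in place of $r_1$.

Next let $f$ stand for $U$ or $\mathcal C$. Extend $f$ to a compactly supported Lipschitz function on $\mathbb R^{2n}$. Replace it by $y^0f(y'/y^0,y/y^0)$ for $y^0>0$, and by $0$ for $y^0\le0$. The new function is positively homogeneous of degree one. It is Lipschitz because $f$ is Lipschitz with compact support. For the antisymmetric class, replace $U(y',y)$ by $\frac12(U(y',y)-U(y,y'))$.

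Finally we enforce (iii) and (b) by nearest-point projections. Project $\mathcal C(y',y)$ onto the ball of radius $\gamma|y'-y|$ about $0$. Project $U(y',y)$ onto the ball with center $\ell'(y'-y)/2$ and radius $\ell'|y'-y|/2$, which is the set
$$\{U:|U|^2\le\ell'\langle y'-y,U\rangle\}.$$
Here $\ell'=\ell$ if $\ell<\infty$. If $\ell=\infty$, take a finite $\ell'$ for which these balls contain the prescribed values. This is possible because all $J_{ij}$ are positive.

Projection onto a ball is jointly Lipschitz in the point, the center and the radius. The projections above also preserve homogeneity and antisymmetry. None of these operations changes the values prescribed in Step 1. So $y(t)$ is the unique solution of the extended network from its initial state.

**Step 4. Rescaling.** Put
$$\mathcal F(y,t)=\mathrm e^{-ct/2}F_0(\mathrm e^{ct/2}y)-\tfrac c2y,\qquad\phi_i(t)=\mathrm e^{-ct/2}y_i(t).$$
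Then (a) holds with constant $r-c=\beta$. Since $\mathcal H$ and $\mathcal C$ are positively homogeneous, $\phi$ solves (1). Moreover $|e(t)|^2\ge \mathrm e^{-ct}\frac1N\sum_{i<j}|x_i-x_j|^2$. ∎

**Remark 2.** The lower bound holds along almost every path. So, under the assumptions of part 2, the worst almost sure exponent over the class is $-(r^*-\beta)/2$. Asking for almost sure instead of mean square synchronization does not improve the rate for this class.

## 4 Synchronization rates for particular couplings

We evaluate $r^*$ in three cases, always for a strongly connected graph with $\delta\gamma>0$.

**Case 1. Undirected graphs and antisymmetric coupling with $\ell=\infty$.** With $w_{ij}=1/N$ and $m_{ij}=\epsilon c_{ij}$, the left side of (12) equals $r|\Pi\xi|^2-2\xi^\top Q\xi$. So $2\mu$ is certified. By Theorem 2 and part 1 of Theorem 4, no larger number is. Thus $r^*=2\mu$.

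**Case 2. Directed graphs with $\ell=\infty$.** Suppose that $L_{[c]}$ has a nonreal eigenvalue $\lambda$. In the plane, take $\mathcal F=\beta x/2$, $\mathcal H=(h+\mathrm i\omega)(x-y)$ and $\mathcal K=\mathcal C=0$. Along an eigenvector for $\lambda$, the error grows with exponent $\beta/2-\epsilon\operatorname{Re}((h+\mathrm i\omega)\lambda)$. This is unbounded above as $\omega$ ranges over $\mathbb R$. Hence $r^*=-\infty$: on such graphs, a lower sector bound alone guarantees no rate for $n\ge2$.

**Case 3. Linear coupling.** Let $\ell=0$ and $h>0$. Put $a_{ij}=\epsilon hc_{ij}$ and $s_{ij}=\delta^2\gamma^2c_{ij}^2$. The identity $2(\xi_i-\xi_j)(\xi_k-\xi_i)=D_{kj}-D_{ij}-D_{ik}$ gives

$$
G_{ij}=(\mathcal MD)_{ij}:=(\mathcal AD)_{ij}+\sum_k(s_{ik}-a_{ik})D_{ik}+\sum_k(s_{jk}-a_{jk})D_{jk},\tag{15}
$$

where $D_{ii}=0$ and
$$(\mathcal AD)_{ij}=\sum_ka_{ik}(D_{kj}-D_{ij})+\sum_ka_{jk}(D_{ik}-D_{ij}).$$
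We regard $\mathcal A$ and $\mathcal M$ as matrices indexed by unordered pairs of distinct nodes.

The matrix $\mathcal A$ generates two independent random walks with jump rates $a_{ij}$, killed when they meet. It also governs pair correlations in the voter model [15]. Let $-\nu$ be the largest real part of its eigenvalues. The walks meet almost surely, so $\nu>0$. By the Perron–Frobenius theorem, there is a nonzero $w\ge0$ with $w^\top\mathcal A=-\nu w^\top$. If all $s_{ij}\le a_{ij}$, then (15) shows that $w$ satisfies (12) with $r=\nu$. By Lemma 3, $\nu$ is certified.

If instead all $s_{ij}\ge a_{ij}$, then $\mathcal M$ has nonnegative off-diagonal entries. Let $-\nu'$ be the largest real part of its eigenvalues. A nonnegative left eigenvector $w$ for $-\nu'$ certifies $\nu'$ in the same way. For the network (6) with $c_F=\beta/2$ and $c_K=0$, inequality (4) is an equality. Therefore
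$$\sum_{i<j}w_{ij}\,\mathbb ED_{ij}(t)=\mathrm e^{(\beta-\nu')t}\sum_{i<j}w_{ij}D_{ij}(0).$$
Distinct initial states show that no rate above $\nu'-\beta$ is guaranteed. This scalar network embeds in every dimension.

We record the outcome of Case 3.

**Proposition 1** (***Linear coupling and meeting of random walks***). *Assume (a), (iii) and $\mathcal H(x,y)=h(x-y)$ with $h>0$, on a strongly connected graph with $\delta\gamma>0$.*

1. *If $\delta^2\gamma^2c_{ij}\le\epsilon h$ on every edge, then $r^*\ge\nu$. The network then synchronizes exponentially, in mean square and almost surely, whenever $\beta<\nu$.*
2. *If $\delta^2\gamma^2c_{ij}\ge\epsilon h$ on every edge, then $r^*=\nu'$, and $\nu'-\beta$ is the optimal rate for every $n\ge1$.*

**Example 2.** Take a ring with $N\ge3$ nodes, unit weights and $\epsilon h=\delta\gamma=1$, so that $\mathcal M=\mathcal A$. The positive vector with entries $\sin(\pi|i-j|/N)$ is an eigenvector of $\mathcal A$, so its eigenvalue is $-\nu$. The three cases give the following values of $r^*$.

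| | Linear coupling | Antisymmetric coupling, $\ell=\infty$ |
|---|---|---|
| Undirected ring | $4\left(1-\cos\frac\pi N\right)$ | $\frac4N\left(1-\cos\frac{2\pi}N\right)$ |
| Directed ring | $2\left(1-\cos\frac\pi N\right)$ | $-\infty$ |

On a large undirected ring, knowing that the coupling is linear multiplies the admissible range of positive $\beta$ by about $N/4$.

## 5 Conclusions

Under the hypotheses of [1] on a connected undirected graph, we showed that $c^*=2\mu-\beta$ is the optimal mean square rate if and only if $n\ge2$, or $\delta\gamma=0$, or $Q=\mu\Pi$. In the remaining scalar cases, the whole class has a strictly larger rate. For strongly connected directed networks with coupling noise, under (a), (b) and (iii), we showed that $r^*-\beta$ is the optimal rate when $n\ge3N$.

Three questions remain open. (1) Theorem 3 proves a gain for scalar systems, but it does not give the value of the optimal scalar rate. (2) We do not know the smallest dimension for which part 2 of Theorem 4 holds. (3) The drifts constructed in Theorems 2 and 4 depend on time, and we do not know whether autonomous systems have the same optimal rates.

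## Appendix

We show that the factor 2 in (3) is needed. Our comparison refers to the March 2021 version of [1].

**Example 3.** Consider (6) with $N=2$, $c_{12}=1$ and $c_F=c_K=0$. The difference $\Delta=\phi_1-\phi_2$ satisfies
$$d\Delta=-2\epsilon h\Delta\,dt-\delta\gamma\Delta\,(dW_{12}+dW_{21}).$$
Its mean square decays at the exact rate $4\epsilon h-2\delta^2\gamma^2$, which equals both $c_0$ and $c^*$.

The formula printed in [1, Theorem 1] gives $4\epsilon h-\delta^2\gamma^2$. For $\epsilon h=1$ and $\delta^2\gamma^2=3$, it predicts decay at rate 1, whereas $\mathbb E\Delta(t)^2=\mathrm e^{2t}\Delta(0)^2$. The discrepancy comes from the sum over ordered pairs, $\sum_{i,j}c_{ij}^2(e_i-e_j)^2=2e^\top L_{[c^2]}e$.
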